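# Adaptive and Rate-Optimal Peaks-Over-Threshold Inference for the CVaR, from Fixed to Extreme Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value-at-risk (CVaR) is often estimated by fitting a generalized Pareto distribution (GPD) to the observations above a threshold, which is known as the peaks-over-threshold (POT) approach. Coverage guarantees for this approach require a threshold that is correctly tuned to an unknown second-order function of the tail, and they usually apply to one range of risk levels. In this paper, we construct a bias-corrected POT estimator whose threshold is chosen from the data, and we prove that it is asymptotically standard normal after studentization. The same confidence interval is valid at fixed, intermediate and extreme levels, for heavy, light and short tails with finite mean. It needs no third-order condition, no Hall-class condition and no independence assumption. When the tail index exceeds $-1/2$, we prove a matching lower bound at each of these levels, so the length of the interval has the optimal order with no logarithmic loss. As a secondary result, we show that the nondegeneracy condition used to select the threshold cannot be dropped.

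## 1 Introduction

Risk-averse learning, insurance pricing and capital regulation all rely on the CVaR, the mean loss beyond the quantile of level $\alpha$. Averaging the largest observations is unreliable when $\alpha$ is near $1$, and for very heavy tails this average is not asymptotically normal even at a fixed level. The POT approach replaces the top $k$ of $n$ observations by a fitted GPD. This reduces the variance but introduces a bias.

Troop, Godin and Yu (2021) proposed to estimate this bias and subtract it. Their main result, Theorem 5.1 of that paper, states that the corrected and studentized estimator is asymptotically standard normal. It has four restrictions:

1. The parameter estimators are assumed to be asymptotically independent of the random threshold.
2. The tail must be heavy, with index $0<\xi<1$.
3. The level is tied to the threshold by $1-\alpha=k/(\beta n)$ with $\beta>1$ fixed. This excludes every fixed $\alpha$, and also extreme levels such as $\alpha=1-1/n$.
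4. The sequence $k$ is deterministic and must satisfy $\sqrt kA(n/k)\to\lambda\in\mathbb R$, where the second-order function $A$ is unknown.

The authors leave the first two points for future work. We remove all four with a new estimator, and we determine how short a valid interval can be.

**Related work.** At extreme levels, the closest work is Daouia, Stupfler and Usseglio-Carleve (2025), who give corrected confidence intervals for every $\xi<1$. At fixed levels with infinite variance, Necir et al. (2010) join the empirical distribution to a fitted tail, following Peng (2001), and Deme et al. (2015) add a bias correction. The limit theorems in these papers take a deterministic $k$ that satisfies a condition involving $A$.

Data-driven thresholds have mostly been studied for estimating $\xi$; see Hall and Welsh (1985), Drees and Kaufmann (1998), Danielsson et al. (2001), Guillou and Hall (2001), and the comparison in Belzile and Davison (2026). Carpentier and Kim (2014, 2015) obtain uniform adaptive guarantees for $\xi$, up to logarithmic or iterated logarithmic factors. Lower bounds for the tail index or for quantiles appear in Hall and Welsh (1984), Drees (2001) and Sasaki and Wang (2024). Faster rates are possible if the next term of the tail expansion is also controlled (Cai et al., 2013; Zhou, 2026), which we do not assume. We know of no earlier CVaR interval with a data-driven threshold, asymptotically exact coverage and provably optimal length across levels.

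Several of our ingredients are known. We use probability-weighted moments (Hosking and Wallis, 1987), whose bias was corrected by Cai et al. (2013). Fitting the bias jointly with the other parameters goes back to Feuerverger and Hall (1999) and Beirlant et al. (1999). Centering at a local shape parameter is the penultimate approximation of Smith (1987) and Gomes and de Haan (1999). Reading the second-order parameter off the size of $k$ is an idea of Danielsson et al. (2001). Our lower bound combines a two-point argument for intervals, as in Low (1997), with the category argument of the uniform boundedness principle.

**Major contributions.** First, we prove a centered normal limit for deterministic thresholds, free of restrictions 1–3 (Theorem 5.1). It covers every distribution, threshold and level allowed by Troop et al. We then give an explicit threshold rule under which the limit continues to hold (Theorem 6.2, our main result). Next, we show that the length of the resulting interval has the optimal order when $\xi>-1/2$, even among intervals whose coverage holds only pointwise (Theorem 7.1). Finally, we show that adaptation is impossible without a nondegeneracy condition (Theorem 7.2).

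Section 2 states the assumptions, and Section 3 expands the GPD approximation error. Sections 4 and 5 construct the estimator. Section 6 selects the threshold, Section 7 gives the lower bounds, and Section 8 concludes. Appendix A contains the proofs and Appendix B gives examples.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. losses with cdf $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. We write $x_n\asymp y_n$ if $x_n/y_n$ and its inverse are bounded, and $x_n\asymp_p y_n$ if they are bounded in probability.

**Definition 2.1 (VaR and CVaR).** For $\alpha\in(0,1)$,
$$q_\alpha=\inf\{x:F(x)\ge\alpha\},\qquad c_\alpha=\frac1{1-\alpha}\int_\alpha^1q_s\,ds.$$

We describe $F$ through $V(y)=q_{1-e^{-y}}$. If $E$ is standard exponential, then $V(E)$ has cdf $F$.

**Assumption 2.1.** For some $y_0>0$, $V$ is twice differentiable on $[y_0,\infty)$ with $V'>0$. The local shape $g=V''/V'$ is bounded there, and $g(y)\to\xi\in(-\infty,1)$ as $y\to\infty$.

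We fix $\alpha_0\in(1-e^{-y_0},1)$ and consider levels $\alpha\ge\alpha_0$. If $F$ has a positive, continuously differentiable density inside its support interval, $\alpha_0$ can be any number in $(0,1)$. A GPD has constant $g$, and the next assumption describes the departure from this case.

**Assumption 2.2.** There are $\rho\le0$, $\kappa\in\mathbb R$ and a positive continuous function $B$ on $[y_0,\infty)$ such that, as $s\to\infty$, $B(s)\to0$ and for every $y$,
$$\frac{B(s+y)}{B(s)}\to e^{\rho y},\qquad \frac{g(s+y)-g(s)}{B(s)}\to\kappa\int_0^ye^{\rho z}dz.$$
We call the tail *nondegenerate* if $\kappa\neq0$.

Both assumptions are in force throughout. They are weaker than those of Troop et al. (2021), whose auxiliary functions are $a(e^y)=V'(y)$ and $A(e^y)=g(y)-\xi$. Those authors require that $0<\xi<1$, that $A\to0$ with eventually constant sign, and that $|A|$ is regularly varying with index $\rho$. Assumption 2.2 then holds with $B(y)\sim|A(e^y)|$ and $\kappa=\pm\rho$. In particular, each of their distributions with $\rho<0$ is nondegenerate.

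For an integer $k=k_n$ and a level $\alpha=\alpha_n$, put
$$t=\log\frac nk,\qquad m=n(1-\alpha),\qquad \beta=\frac km,\qquad \ell=(\log\beta)_+,\qquad r=-\frac{\log k}{2t},$$
$$\Psi_r(y)=\int_0^y(y-z)e^{rz}dz,\qquad \pi(y)=1+y+\Psi_r(y).$$

**Definition 2.2 (Admissible sequences).** The pair $(k,\alpha)$ is *admissible* if:

- (i) $k\to\infty$, $k/n\to0$, and $\lambda_n=\sqrt kB(t)$ is bounded;
- (ii) $\alpha\ge\alpha_0$ and $\pi(\ell)=o(\sqrt k)$;
- (iii) in the case $\rho=0$, also $r\ell\to0$ and $\sup_{0\le y\le\ell}|B(t+y)/B(t)-1|\to0$.

The known number $r$ takes the place of an estimator of $\rho$. Lemma A.1 shows that $\lambda_n|r-\rho|\to0$, so $r$ is close to $\rho$ whenever the bias matters. It also shows that $r\to0$ when $\rho=0$.

Conditions (ii) and (iii) only limit how far we extrapolate. Given (i), they hold whenever $\alpha\ge\alpha_0$ and $\beta$ is bounded above. This includes fixed levels and the setting of Troop et al.

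## 3 GPD Approximation Error Across Levels

We keep the distribution unchanged below the threshold $V(t)$. Above it, we use the GPD with scale $a=V'(t)$ and shape $\gamma=g(t)$. Let
$$b=\kappa B(t),\qquad \tau(x)=\log\frac n{x\vee k},\qquad w(y)=1\wedge\beta e^{-y},$$
and for $x<1$ define
$$J(x)=\big(J_0(x),J_1(x),J_2(x)\big)^\top=\int_0^\infty e^{xy}\,\big(1,\;y,\;\Psi_r(y)\big)^\top w(y)\,dy .$$

**Definition 3.1 (Spliced POT approximation).**
$$c_{k,\alpha}=\frac1m\int_0^mV(\tau(x))\,dx+aJ_0(\gamma).$$

For $\beta\ge1$ this is the usual POT formula $V(t)+\frac a{1-\gamma}\big(1+\frac{\beta^\gamma-1}{\gamma}\big)$. Unlike that formula, it also applies when the VaR lies below the threshold. We measure errors on the scale $\Delta_n=\Delta_n(k,\alpha)$ given by
$$\Delta_n^2=\frac{a^2\|J(\gamma)\|^2}{k}+\frac1{m^2}\int_k^{m\vee k}V'\Big(\log\frac nx\Big)^2dx. \tag{1}$$

**Theorem 3.1.** If $(k,\alpha)$ is admissible, then $c_{k,\alpha}-c_\alpha=-abJ_2(\gamma)+o(\Delta_n)$.

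It therefore suffices to estimate $a$, $\gamma$ and $b$.

## 4 Joint Estimation of the GPD Parameters and the Bias

Let $u=X_{(n-k,n)}$. For $j=2,3,4$, let $M_j$ be the average, over all $j$-element subsets of the $k$ excesses, of the smallest excess in the subset:
$$M_j=\binom kj^{-1}\sum_{i=j}^k\binom{i-1}{j-1}\big(X_{(n-i+1,n)}-u\big).$$
For a GPD sample with parameters $(\sigma,\xi)$, the mean of $M_j$ is $\sigma/(j-\xi)$. Its reciprocal is affine in $j$, so curvature in $j\mapsto1/M_j$ reveals the bias.

**Definition 4.1 (Parameter estimators).** Let $\xi^\circ=(2M_2-3M_3)/(M_2-M_3)$. Then $(\hat\sigma,\hat\xi,\hat b)$ is the solution of the linear system
$$\frac{\hat\sigma}{M_j}+\hat\xi+\frac{\hat b}{j-\xi^\circ-r}=j,\qquad j=2,3,4. \tag{2}$$

All our statistics are well defined with probability tending to one, and may be set arbitrarily otherwise. Let $\mathbf L(\xi,r)$ be the matrix with rows $\big(1,\frac1{j-\xi},\frac1{(j-\xi)(j-\xi-r)}\big)$, $j=2,3,4$, and put
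$$\mathbf\Gamma(\xi)=\Big(\frac{ij}{i+j-1-2\xi}\Big)_{i,j=2,3,4},\qquad \mathbf\Sigma(\xi,r)=\mathbf L^{-1}\mathbf\Gamma\,\mathbf L^{-\top}.$$

**Theorem 4.1.** Suppose that $k$ satisfies condition (i) of Definition 2.2, and let $\sigma_u=V'(V^{-1}(u))$. Then
$$\sqrt k\,\big(\hat\sigma/\sigma_u-1,\ \hat\xi-\gamma,\ \hat b-b\big)^\top=\mathbf L(\xi,r)^{-1}\zeta_n+o_p(1),$$
where $\zeta_n\overset d\to N(0,\mathbf\Gamma(\xi))$ and $\zeta_n$ is independent of $X_{(1,n)},\dots,X_{(n-k,n)}$. The eigenvalues of $\mathbf\Sigma(\xi,r)$ stay bounded away from $0$ and $\infty$.

The independence holds because $\hat\sigma$ is compared with the scale at the random threshold.

## 5 Spliced POT Estimator

**Definition 5.1 (Spliced POT estimator).** With $\hat J=J(\hat\xi)$, the estimator of $c_\alpha$ is
$$\hat c_\alpha(k)=\frac1m\int_0^mX_{(n-(\lfloor x\rfloor\vee k),\,n)}\,dx+\hat\sigma\big(\hat J_0+\hat b\hat J_2\big).$$
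Its squared standard error is
$$\hat s_\alpha(k)^2=\frac{\hat\sigma^2}k\hat J^\top\mathbf\Sigma(\hat\xi,r)\hat J+\sum_{j=k+1}^n\hat\omega_j^2,$$
where
$$\hat\omega_j=\frac1j\Big[\hat\sigma\big((1\wedge\beta)+\hat\xi\hat J_0\big)+\frac1m\sum_{k<i\le j\wedge m}i\big(X_{(n-i+1,n)}-X_{(n-i,n)}\big)\Big].$$

The first term of $\hat c_\alpha(k)$ is the empirical CVaR of the sample capped at $u$. It equals $u$ when $m\le k$.

**Theorem 5.1.** If $(k,\alpha)$ is admissible, then
$$\frac{\hat c_\alpha(k)-c_\alpha}{\hat s_\alpha(k)}\overset d\to N(0,1)\qquad\text{and}\qquad \hat s_\alpha(k)\asymp_p\Delta_n(k,\alpha).$$

For fixed $\beta>1$ we have $\Delta_n\asymp a/\sqrt k$, which is the order stated by Troop et al. (2021).

**Remark 5.1.** We changed the estimator because two steps in that paper do not hold as written.

The first is the claim that its estimator $\hat A_n$ satisfies $\hat A_n/A(n/k)\overset p\to1$. When $\rho<0$ and $\xi+\rho\ne0$, $\hat A_n$ is asymptotically a nonzero multiple of $\hat M^{(2)}-2(\hat M^{(1)})^2$, where $\hat M^{(j)}$ is the $j$th moment of the log-excesses. After multiplication by $\sqrt k$, this difference has a normal limit with variance $4\xi^4$ (see de Haan and Ferreira, 2006, Section 3.5). Since $\sqrt kA(n/k)$ is bounded, the ratio cannot tend to $1$.

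The second is the independence assumption. A scale fitted to the excesses estimates $\sigma_u$, so for $\xi>0$ it is asymptotically correlated with the threshold.

Our standard error accounts for both effects. None of our proofs uses this remark.

## 6 Selection of the Threshold

Let $t^*$ be a root of $ne^{-s}B(s)^2=1$, which exists for large $n$, and put $k^*=\lceil ne^{-t^*}\rceil$. Then
$$\sqrt{k^*}\,B(\log(n/k^*))\to1,\qquad k^*\to\infty,\qquad k^*=n^{2|\rho|/(1+2|\rho|)+o(1)}.$$
Write $\Delta_n^*=\Delta_n(k^*,\alpha)$.

To estimate the order of $k^*$, we set aside a fixed fraction of the data, however small. This gives a pilot sample of size $n'\asymp n$ that is independent of $X_1,\dots,X_n$.

**Definition 6.1 (Threshold rule).** Let $\mathcal K$ be the set of powers of two in $[4,n'/\log n']$. For $k\in\mathcal K$, compute $M_2,M_3,M_4$ from the top $k$ excesses of the pilot sample, and set
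$$D_k=\frac{M_3}{M_2}+\frac{M_3}{M_4}-2,\qquad \hat k=\Big\lceil\max_{k\in\mathcal K}\frac k{(1+kD_k^2)^2}\Big\rceil .$$

Note that $\hat k$ is the maximal value of the criterion and not its maximizer. A small $k$ contributes at most $k$, so the noise at small $k$ needs no simultaneous control. This is why no iterated logarithm appears.

**Theorem 6.1.** If the tail is nondegenerate, then $\hat k\asymp_pk^*$.

**Theorem 6.2 (Main result).** Suppose that the tail is nondegenerate and that $(k^*,\alpha)$ is admissible. Then
$$\frac{\hat c_\alpha(\hat k)-c_\alpha}{\hat s_\alpha(\hat k)}\overset d\to N(0,1)\qquad\text{and}\qquad\hat s_\alpha(\hat k)\asymp_p\Delta_n^*.$$
Hence $\hat c_\alpha(\hat k)\pm z_{\delta/2}\,\hat s_\alpha(\hat k)$ covers $c_\alpha$ with probability tending to $1-\delta$, where $z_{\delta/2}$ is the upper $\delta/2$ normal quantile.

When $\rho<0$, the condition on the level is simply that $\alpha\ge\alpha_0$ and $\log\frac1{1-\alpha}=o(\sqrt{k^*})$. Since the sequence of levels is arbitrary, the coverage probability converges uniformly over $\alpha\in[\alpha_0,1-n^{-C}]$ for each $C>0$.

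In this case $g-\xi$ is integrable, so $V'(y)\asymp e^{\xi y}$. Formula (11) in the appendix then gives the following orders.

| Level | Tail index | Order of $(1-\alpha)^\xi\Delta_n^*$ |
|---|---|---|
| $m>k^*$ | $\xi<1/2$ | $m^{-1/2}$ |
| $m>k^*$ | $\xi=1/2$ | $m^{-1/2}\sqrt{1+\log(m/k^*)}$ |
| $m>k^*$ | $\xi>1/2$ | $m^{-1/2}(m/k^*)^{\xi-1/2}$ |
| $m\le k^*$ | $\xi>0$ | $(1+\log(k^*/m))/\sqrt{k^*}$ |
| $m\le k^*$ | $\xi=0$ | $(1+\log(k^*/m))^2/\sqrt{k^*}$ |
| $m\le k^*$ | $\xi<0$ | $(m/k^*)^{\xi}/\sqrt{k^*}$ |

**Remark 6.1.** For $\rho<0$, the setting of Troop et al. forces $m=O(k^*)$, and their interval has order $m^{-1/2}$ on the scale of the table. The ratio of our length to theirs has order $\sqrt{m/k^*}\,(1+(\log(k^*/m))_+)$. It is always bounded, and it tends to zero when $\lambda=0$.

## 7 Optimality of the Confidence Interval

Fix a nondegenerate $F$ with $-1/2<\xi<1$. The function $B$ is then integrable, because $\int^\infty(g(s+1)-g(s))\,ds$ converges and its integrand is asymptotic to a nonzero multiple of $B(s)$.

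Let $\mathcal H$ be the Banach space of functions $H\in C^2[y_0,\infty)$ with $H(y_0)=H'(y_0)=0$ and $H''=o(B)$, normed by $\|H\|=\sup|H''|/B$. Define the distribution $F_H$ through
$$V_H=V\ \text{ on }(0,y_0],\qquad V_H(y)=V(y_0)+\int_{y_0}^yV'(z)e^{H(z)}dz\ \text{ for }y\ge y_0 .$$
Its local shape is $g+H'$ and its tail index is $\xi_H=\xi+H'(\infty)$.

On the open set $\mathcal O=\{H:-1/2<\xi_H<1\}$, each $F_H$ satisfies our assumptions with the same $B$, $\rho$ and $\kappa$. The bounds below therefore apply even to procedures that know these three quantities. We write $\mathbb P_H$ for sampling from $F_H$. Intervals are closed, and $|C_n|$ denotes length.

**Theorem 7.1.** Let $(k^*,\alpha)$ be admissible, and let $\mathcal N\subset\mathcal O$ be an open neighborhood of $0$.

(a) There is $c>0$ such that every sequence of estimators $\tilde c_n$ satisfies
$$\liminf_n\ \sup_{H\in\mathcal N}\mathbb P_H\big(|\tilde c_n-c_\alpha(F_H)|\ge c\,\Delta_n^*(F)\big)\ge1/3.$$

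(b) Let $\delta<1/2$ and $\eta>0$. Suppose that the intervals $C_n$ satisfy $\liminf_n\mathbb P_H(c_\alpha(F_H)\in C_n)\ge1-\delta$ for each $H\in\mathcal N$. Then for every $H$ in an open dense subset of $\mathcal N$, there is $c_H>0$ such that
$$\liminf_n\mathbb P_H\big(|C_n|\ge c_H\Delta_n^*(F_H)\big)\ge1-2\delta-\eta.$$

Part (b) assumes only pointwise coverage. Thus no other estimator can satisfy the normal limit of Theorem 6.2 throughout the model with a standard error of smaller order.

The next result shows that nondegeneracy cannot be omitted. Let $\mathcal F_0$ consist of the distributions that satisfy Assumption 2.1 with $1/2<\xi<1$ and whose function $A$ is positive and slowly varying. These belong to the case $\rho=0$ of Troop et al., with $B(y)\sim A(e^y)$ and $\kappa=0$.

**Theorem 7.2.** Let $\alpha\ge\alpha_0$, $m\to\infty$ and $\delta<1/2$. Each $F\in\mathcal F_0$ has an admissible $k$ with $\Delta_n(k,\alpha)=o(V'(\log n)/m)$. However, no sequence of intervals has, for every $F\in\mathcal F_0$, both asymptotic coverage at least $1-\delta$ and length $o_p(V'(\log n)/m)$.

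## 8 Conclusion

We have constructed a POT confidence interval for the CVaR that selects its own threshold and has asymptotically exact coverage from fixed to extreme levels, for every $\xi<1$. For $\xi>-1/2$, its length has the best possible order.

The guarantees are pointwise in $F$, and the optimality concerns rates rather than constants. We make no optimality claim for $\xi\le-1/2$, and we have not studied finite-sample performance. It would be useful to avoid the pilot sample and to relax the differentiability assumption, which we share with Troop et al. (2021).

## A Proofs

The constants $c,C>0$ may depend on $F$ and may change between lines. We use three standard tools.

*Regular variation* (Bingham et al., 1987, Proposition 1.3.6 and Theorems 1.5.2, 1.5.6, 3.1.16). Both limits in Assumption 2.2 are locally uniform in $y$, and $s^{-1}\log B(s)\to\rho$. For each $\varepsilon>0$, Potter's bound holds:
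$$B(s+y)\le C_\varepsilon e^{(\rho+\varepsilon)y}B(s),\qquad s\ge y_0,\ y\ge0. \tag{3}$$
Define $R_s$ by $V'(s+y)=V'(s)e^{g(s)y+R_s(y)}$. Summing the locally uniform limit over steps of length at most one gives, as $s\to\infty$ and uniformly in $y\ge0$,
$$R_s'(y)=g(s+y)-g(s)=\kappa\int_0^yB(s+z)\,dz+o(1)\sum_{0\le j\le y}B(s+j). \tag{4}$$
Also $\sup_{y\ge0}|R_s'(y)|\to0$, and $\log V'$ is Lipschitz on $[y_0,\infty)$.

*Rényi's representation.* We may take $X_{(n-i,n)}=V(T_i)$, where $T_i=\sum_{j=i+1}^nE_j/j$ and the $E_j$ are i.i.d. standard exponential. The differences $T_i-T_k$, $0\le i<k$, depend only on $E_1,\dots,E_k$ and are distributed as an ordered standard exponential sample of size $k$. With $W_i=\sum_{j=i+1}^n(E_j-1)/j$,
$$T_i=\log(n/i)+W_i+O(1/i),\qquad \mathbb EW_i^2\le1/i,\qquad \max_{i\ge k}|W_i|=O_p(k^{-1/2}). \tag{5}$$
The last bound follows from Kolmogorov's inequality.

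*U-statistics* (Hoeffding, 1948). A U-statistic of degree $j$ in $k$ observations has variance at most $j/k$ times that of its kernel. Centered U-statistics with fixed square-integrable kernels, multiplied by $\sqrt k$, are jointly asymptotically normal. For degrees $i$ and $j$, the limiting covariance is $ij\operatorname{Cov}(\phi_i,\phi_j)$, where $\phi_j$ is the conditional mean of the kernel given one argument.

### A.1 Proof of Theorem 3.1

Write $\Lambda_\varepsilon(y)=e^{\varepsilon(y-\ell)_+}$ and $J=J(\gamma)$.

**Lemma A.1.**

(a) Under condition (i), $r$ is bounded, $r\to0$ if $\rho=0$, and $\lambda_n|r-\rho|\to0$.

(b) If $(k,\alpha)$ is admissible and $\varepsilon>0$, then uniformly in $y\ge0$,
$$\pi(y)=o(\sqrt k)\Lambda_\varepsilon(y),\qquad R_t(y)=b\Psi_r(y)+o(k^{-1/2})\pi(y)\Lambda_\varepsilon(y).$$

(c) If moreover $\varepsilon<1-\xi$, then
$$\int_0^\infty e^{\gamma y}\pi\Lambda_\varepsilon w\,dy\ \asymp\ \|J\|\ \asymp\ (1\wedge\beta)\int_0^{\ell+1}e^{\gamma y}\pi\,dy .$$

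*Proof.* (a) We have $t^{-1}\log\lambda_n=\rho-r+o(1)$. Since $\lambda_n$ is bounded, $\rho-o(1)\le r\le0$. Moreover, $r\to\rho$ along any subsequence on which $\lambda_n$ is bounded away from zero.

(b) Since $\Psi_r''\le1$ and $\Psi_r'(\ell)\le\ell$,
$$\pi(\ell+z)\le\pi(\ell)(1+z)^2,\qquad z\ge0. \tag{6}$$
Together with condition (ii) and the monotonicity of $\pi$, this gives the first claim.

Suppose that $\rho<0$. By (3), (4) and dominated convergence, $R_t'/B(t)\to\kappa\Psi_\rho'$ uniformly on $[0,\infty)$. Hence $R_t(y)=b\Psi_\rho(y)+o(B(t))y$. By (a), it suffices to treat subsequences on which $\lambda_n\to0$ or $r\to\rho$. In the first case use $|\Psi_r-\Psi_\rho|\le C\pi$. In the second use $|\Psi_r(y)-\Psi_\rho(y)|\le y|1/r-1/\rho|$.

Suppose that $\rho=0$. Condition (iii), together with (3) and local uniformity at $t+\ell$, gives $B(t+z)/B(t)-1=o(1)\Lambda_\varepsilon(z)$ uniformly in $z\ge0$. Integrating (4),
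$$R_t(y)=by^2/2+o(B(t))(1+y)^2\Lambda_\varepsilon(y).$$
Since $r(1+\ell)\to0$,
$$0\le y^2/2-\Psi_r(y)\le(e^{|r|y}-1)\Psi_r(y)=o(1)\Lambda_\varepsilon(y)\Psi_r(y). \tag{7}$$
In particular $(1+y)^2\le C\pi(y)\Lambda_\varepsilon(y)$. The claim follows with $2\varepsilon$ in place of $\varepsilon$, and $\varepsilon$ was arbitrary.

(c) We have $w=(1\wedge\beta)/\Lambda_1$ and $\|J\|\asymp\int_0^\infty e^{\gamma y}\pi w\,dy$. By (6) and $\gamma\to\xi$,
$$\int_\ell^\infty e^{\gamma y}\pi\frac{\Lambda_\varepsilon}{\Lambda_1}\,dy\le Ce^{\gamma\ell}\pi(\ell)\le C\int_\ell^{\ell+1}e^{\gamma y}\pi\,dy .$$
On $[0,\ell+1]$, both $\Lambda_\varepsilon$ and $\Lambda_1$ are of order one. ∎

**Proof of Theorem 3.1.** We have $c_\alpha=m^{-1}\int_0^mV(\log(n/x))\,dx$ and
$$V(\log(n/x))-V(\tau(x))=\int_0^\infty V'(t+y)\mathbf 1\{x<ke^{-y}\}\,dy.$$
By Fubini's theorem,
$$c_\alpha-c_{k,\alpha}=a\int_0^\infty e^{\gamma y}\big(e^{R_t(y)}-1\big)w(y)\,dy.$$
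Lemma A.1(b) gives $|R_t|\le Ck^{-1/2}\pi\Lambda_\varepsilon$, so $R_t\to0$ uniformly on $[0,\ell+1]$. As $\sup|R_t'|\to0$, it follows that $e^{|R_t|}\le C\Lambda_\varepsilon$. Using $|e^x-1-x|\le x^2e^{|x|}$ and Lemma A.1(b) again,
$$e^{R_t}-1=b\Psi_r+o(k^{-1/2})\pi\Lambda_{4\varepsilon}.$$
For small $\varepsilon$, Lemma A.1(c) shows that the remainder contributes $o(a\|J\|/\sqrt k)=o(\Delta_n)$. ∎

### A.2 Proof of Theorem 4.1

Put $\mu_j(s)=\int_0^\infty e^{-jy}V'(s+y)/V'(s)\,dy$.

**Lemma A.2.** For $j=2,3,4$, as $s\to\infty$,
$$\frac1{\mu_j(s)}=j-g(s)-\frac{\kappa B(s)}{j-\xi-\rho}+o(B(s)). \tag{8}$$
There are $s_0$ and $C$ such that, for all $4\le k<n$ and given $T_k=s\ge s_0$, the variable $M_j/V'(s)$ has mean $\mu_j(s)$ and variance at most $C/k$.

*Proof.* By (3) and (4), $(e^{R_s(y)}-1)/B(s)\to\kappa\Psi_\rho(y)$. For any $\varepsilon>0$ and large $s$, this ratio is bounded in absolute value by $Ce^{\varepsilon y}$. Also $\int_0^\infty e^{-zy}\Psi_\rho(y)\,dy=z^{-2}(z-\rho)^{-1}$ for $z>0$. Dominated convergence gives
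$$\mu_j(s)=\frac1{j-g(s)}+\frac{(\kappa+o(1))B(s)}{(j-\xi)^2(j-\xi-\rho)},$$
and (8) follows by inversion.

Given $T_k=s$, $M_j/V'(s)$ is a U-statistic in $k$ standard exponentials. Its kernel is $G_s(\min(x_1,\dots,x_j))$, where $G_s(y)=\int_0^yV'(s+z)/V'(s)\,dz$. The minimum has density $je^{-jy}$, so the mean is $\mu_j(s)$. Fix $\theta\in(\xi\vee0,1)$. For large $s$ we have $G_s(y)\le ye^{\theta y}$, which is square-integrable against this density since $j\ge2$. ∎

**Proof of Theorem 4.1.** Let $M_j^\infty$ be the U-statistic in the same exponentials with $G_s$ replaced by $G_\infty(y)=\int_0^ye^{\xi z}dz$. Set $\zeta_{n,j}=\sqrt k\,((j-\xi)M_j^\infty-1)$. The vector $\zeta_n$ depends only on $E_1,\dots,E_k$, which proves the independence.

The projections are $\phi_j(x)=(1-e^{-(j-1-\xi)x})/(j-1-\xi)$, and
$$\operatorname{Cov}(\phi_i(E),\phi_j(E))=\frac1{(i-\xi)(j-\xi)(i+j-1-2\xi)}.$$
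Hence $\zeta_n\overset d\to N(0,\mathbf\Gamma)$.

By dominated convergence, $G_s\to G_\infty$ in $L^2(je^{-jy}dy)$. Apply the variance bound to the difference of the kernels, conditionally on $T_k$. Since $\sigma_u=V'(T_k)$, we get
$$\frac{M_j}{\sigma_u}=\mu_j(T_k)+\frac{\zeta_{n,j}}{(j-\xi)\sqrt k}+o_p(k^{-1/2}).$$
In particular $\xi^\circ\overset p\to\xi$. As $T_k-t\overset p\to0$, local uniformity gives $g(T_k)=\gamma+o_p(B(t))$ and $B(T_k)/B(t)\overset p\to1$. By (8) and Lemma A.1(a),
$$\frac{\sigma_u}{M_j}=j-\gamma-\frac b{j-\xi^\circ-r}-\frac{(j-\xi)\zeta_{n,j}}{\sqrt k}+o_p(k^{-1/2}).$$
Combining this with (2),
$$\Big(\frac{\hat\sigma}{\sigma_u}-1\Big)\frac{\sigma_u}{M_j}+(\hat\xi-\gamma)+\frac{\hat b-b}{j-\xi^\circ-r}=\frac{(j-\xi)\zeta_{n,j}}{\sqrt k}+o_p(k^{-1/2}).$$
After division by $j-\xi$, the coefficient matrix is $\mathbf L(\xi,r)+o_p(1)$.

If $\mathbf Lx=0$, the polynomial $x_1z(z-r)+x_2(z-r)+x_3$ vanishes at the three points $z=j-\xi$, so $x=0$. Since $r$ is bounded, both $\mathbf L$ and $\mathbf L^{-1}$ are bounded, and the expansion follows. Finally, $\mathbf\Gamma$ is the Gram matrix of the linearly independent functions $js^{j-1-\xi}$ in $L^2(0,1)$. It is therefore positive definite, which gives the claim on $\mathbf\Sigma$. ∎

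### A.3 Proof of Theorem 5.1

*Step 1: the fitted tail.* By (5), $\sigma_u/a=1+\gamma W_k+o_p(k^{-1/2})$. By Theorem 4.1, the vector $d=(\hat\sigma/a-1,\hat\xi-\gamma,\hat b-b)^\top$ satisfies
$$d=k^{-1/2}\mathbf L^{-1}\zeta_n+(\gamma W_k,0,0)^\top+o_p(k^{-1/2}).$$
Both $d$ and $\hat b$ are $O_p(k^{-1/2})$. Thus, uniformly in $y\ge0$,
$$(1+d_1)e^{d_2y}(1+\hat b\Psi_r)-1-b\Psi_r=d_1+d_2y+d_3\Psi_r+O_p(k^{-1})\pi^2e^{|d_2|y}.$$
Since $\ell=o(\sqrt k)$, we have $e^{|d_2|y}\le2\Lambda_\varepsilon(y)$ for all $y$, with probability tending to one. By Lemma A.1(b), the last term is $o_p(k^{-1/2})\pi\Lambda_{2\varepsilon}$, and also $e^{d_2y}-1=o_p(1)\Lambda_{2\varepsilon}$. Lemma A.1(c) now yields
$$\hat\sigma(\hat J_0+\hat b\hat J_2)-a(J_0+bJ_2)=aJ^\top d+o_p(\Delta_n),\qquad \hat J-J=o_p(\|J\|). \tag{9}$$

*Step 2: the empirical part.* For $0<x\le m$, let $i(x)=\lfloor x\rfloor\vee k$ and $v(x)=V'(\tau(x))$. We have $\tau(x)\ge-\log(1-\alpha_0)>y_0$, and $\log V'$ is Lipschitz. By (5), with probability tending to one and for all such $x$,
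$$\big|V(T_{i(x)})-V(\tau(x))-v(x)W_{i(x)}\big|\le Cv(x)\Big(W_{i(x)}^2+\frac1{x\vee k}\Big).$$
The average of the right side over $(0,m]$ has expectation at most
$$C\frac{(1\wedge\beta)a}k+\frac Cm\int_k^{m\vee k}\frac{v(x)}x\,dx\le\frac{C\Delta_n}{\sqrt k},$$
by Lemma A.1(c) and the Cauchy–Schwarz inequality. Combining this with (9) and Theorem 3.1,
$$\hat c_\alpha(k)-c_\alpha=\frac a{\sqrt k}J^\top\mathbf L^{-1}\zeta_n+\sum_{j=k+1}^n\omega_j(E_j-1)+o_p(\Delta_n), \tag{10}$$
where
$$\omega_j=\frac1j\Big[a\big((1\wedge\beta)+\gamma J_0\big)+\frac1m\int_k^{(j\wedge m)\vee k}v(x)\,dx\Big].$$
The two leading terms in (10) are independent.

*Step 3: the weights.* Let $s_n^2=a^2J^\top\mathbf\Sigma(\xi,r)J/k+\sum_j\omega_j^2$. We claim that
$$s_n\asymp\Delta_n,\qquad \max_j\omega_j^2\le C\Delta_n^2/k,\qquad \sum_j(\hat\omega_j-\omega_j)^2=o_p(\Delta_n^2).$$
By Theorem 4.1, the first term of $s_n^2$ has the order of the first term of (1). If $m\le k$, then $\omega_j=a(1+\gamma J_0)/j$ and $\|J\|\ge c$, so the three claims follow from (9).

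Now let $m>k$. Then $J_0=\beta/(1-\gamma)$ and $\|J\|\asymp\beta$, so $m^2\Delta_n^2\asymp\int_0^mv^2$. Moreover,
$$\omega_j=\frac{Q(j\wedge m)}{mj},\qquad Q(x)=\frac{ka}{1-\gamma}+\int_k^xv .$$
Fix $\theta\in(\xi\vee0,1)$. For $x'\le x$ we have $v(x')\le C(x/x')^\theta v(x)$, and $v(x')\asymp v(x)$ if also $x'\ge x/2$. Hence, uniformly for $k\le x\le m$,
$$Q(x)\asymp\int_0^xv\asymp xv(x),\qquad xv(x)^2\le C\int_{x/2}^xv^2\le Cm^2\Delta_n^2 .$$
Thus $\omega_j\asymp v(j)/m$ for $j\le m$ and $\omega_j\asymp v(m)/j$ for $j>m$. This gives the first two claims.

For the third, the mean value theorem and (5) give
$$i\big(X_{(n-i+1,n)}-X_{(n-i,n)}\big)=(1+o_p(1))\,v(i)E_i$$
uniformly over $k<i\le m$. All terms being positive, $\hat\omega_j=(1+o_p(1))\tilde Q_j/(mj)$ uniformly in $j$, where
$$\tilde Q_j=\frac{ka}{1-\gamma}+\sum_{k<i\le j\wedge m}v(i)E_i .$$
The function $v$ changes by a factor $1+O(1/k)$ over unit intervals, and $v(x)\le CQ(x)/k$. So $\tilde Q_j$ has mean $(1+O(1/k))Q(j\wedge m)$ and variance at most $CQ(j\wedge m)^2/k$. Consequently,
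$$\mathbb E\sum_j\Big(\frac{\tilde Q_j}{mj}-\omega_j\Big)^2\le\frac Ck\sum_j\omega_j^2,$$
and the third claim follows.

*Step 4: conclusion.* Every subsequence has a further subsequence along which the bounded vector $aJ^\top\mathbf L^{-1}/(\sqrt k\,s_n)$ converges. Along it, the first term of (10) divided by $s_n$ has a centered normal limit. So does the second, by Lindeberg's theorem and Step 3. The terms are independent and the limiting variances sum to one. Hence $(\hat c_\alpha(k)-c_\alpha)/s_n\overset d\to N(0,1)$.

Finally, (9), Step 3 and the continuity of $\mathbf\Sigma$ give $\hat s_\alpha(k)/s_n\overset p\to1$. ∎

### A.4 Proof of Theorem 6.1

In this proof, $T_k$ and $M=(M_2,M_3,M_4)$ refer to the pilot sample. Let $t_k=\log(n'/k)$, which tends to infinity uniformly over $k\in\mathcal K$.

The function $\Phi(x_2,x_3,x_4)=x_3/x_2+x_3/x_4-2$ is scale invariant, and it is Lipschitz near $\lim_s\mu(s)$, where $\mu=(\mu_2,\mu_3,\mu_4)$. By (8) and the strict convexity of $j\mapsto1/(j-\xi-\rho)$,
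$$\Phi(\mu(s))=-(c_0\kappa+o(1))B(s)\qquad\text{for some }c_0>0.$$
Since $\kappa\ne0$, for a small fixed $\varepsilon$ and all large $n$ we have $|D_k|\ge cB(t_k)$ on the event
$$\Omega_k=\big\{|T_k-t_k|\le1,\ \ \|M/V'(T_k)-\mu(T_k)\|\le\varepsilon B(t_k)\big\}.$$
By (5), Lemma A.2 and Chebyshev's inequality,
$$\mathbb P(\Omega_k^c)\le\frac Ck+\frac C{kB(t_k)^2}.$$

Let $K\ge1\vee\sup_n(n'/n)$. For $k\ge Kk^*$ we have $t_k\le t^*$, and (3) gives $B(t^*)\le C(k/k^*)^{1/4}B(t_k)$. Hence $kB(t_k)^2\ge c(k/k^*)^{1/2}$. Summing over powers of two, all the events $\Omega_k$ with $k\ge Kk^*$ occur together with probability at least $1-CK^{-1/2}$.

On their intersection, $k/(1+kD_k^2)^2\le Ck^*$ for each such $k$. Every other term in the maximum is below $Kk^*$. As $K$ is arbitrary, $\hat k=O_p(k^*)$.

Conversely, for large $n$ the grid contains some $k\in[k^*,2k^*)$. For this $k$, Lemma A.2 gives $D_k=O_p(B(t_k)+k^{-1/2})=O_p(k^{-1/2})$. Hence $k^*/\hat k\le(1+kD_k^2)^2=O_p(1)$. ∎

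### A.5 Proof of Theorem 6.2

Let $k\asymp k^*$ be deterministic. Replacing $k^*$ by $k$ changes $t$ and $\ell$ by $O(1)$, and changes $r$ by a factor $1+o(1)$. Also $\lambda_n\asymp1$, so $r\to\rho$. Condition (iii) is preserved by local uniformity.

Put $\nu=1$ if $\rho<0$ and $\nu=2$ if $\rho=0$. Then $\pi(y)\asymp(1+y)^\nu$ on $[0,\ell+1]$, where we use (7) when $\rho=0$. Condition (ii) is therefore preserved, and $(k,\alpha)$ is admissible.

By Lemma A.1(c), and because $R_t\to0$ uniformly on $[0,\ell+1]$,
$$\Delta_n(k,\alpha)\asymp\begin{cases}k^{-1/2}\displaystyle\int_0^{\ell+1}(1+y)^\nu V'(t+y)\,dy,&m\le k,\\[2ex] m^{-1}\Big(\displaystyle\int_{k/2}^mV'(\log(n/x))^2dx\Big)^{1/2},&m>k.\end{cases}\tag{11}$$
Since $\log V'$ is Lipschitz, each expression changes by a bounded factor when $k$ does, and both have order $V'(t)/\sqrt k$ when $m\asymp k$. Hence $\Delta_n(k,\alpha)\asymp\Delta_n^*$.

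Theorem 5.1 thus applies to every sequence with $k^*/K\le k\le Kk^*$, for any fixed $K$. Taking the worst $k$ at each $n$, the Kolmogorov distance between the studentized statistic and $N(0,1)$ tends to zero uniformly over this range. Likewise, $\hat s_\alpha(k)/\Delta_n^*$ and its inverse are asymptotically tight, uniformly over the range.

Now condition on the pilot sample, which is independent of $X_1,\dots,X_n$. Letting $n\to\infty$ and then $K\to\infty$, Theorem 6.1 completes the proof. ∎

### A.6 Proof of Theorem 7.1

Let $\mathrm{TV}_n(F,\tilde F)$ be the total variation distance between samples of size $n$ from $F$ and $\tilde F$. Since $\xi>-1/2$, there are $\theta\in[0,1/2)$ and $K\ge1$ such that $\log V'$ is $K$-Lipschitz and
$$V'(z)\le Ke^{\theta(y-z)}V'(y),\qquad y_0\le z\le y.$$
For $V_H$, such constants can be chosen locally uniformly in $H\in\mathcal O$, because $\sup|H'|\le\|H\|\int_{y_0}^\infty B$.

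**Lemma A.3.** Let $H\le0$ be any continuous function on $[y_0,\infty)$, and let $I=n\int_{y_0}^\infty H^2e^{-y}dy$. Then $\mathrm{TV}_n(F,F_H)\le C\sqrt I$, where $C$ depends only on $K$ and $\theta$.

*Proof.* We may assume that $I$ is positive and smaller than a constant depending on $K$ and $\theta$. Let $\psi=V^{-1}\circ V_H$ on $[y_0,\infty)$ and $\psi(y)=y$ below $y_0$. It suffices to compare samples of $E$ and of $\psi(E)$. Put
$$h(y)=y-\psi(y)\ge0,\qquad \bar H(y)=\int_{y_0}^ye^{\theta(y-z)}|H(z)|\,dz,\qquad \bar y=\log(n/\sqrt I).$$
The Cauchy–Schwarz inequality and Young's convolution inequality give, respectively,
$$\bar H(y)^2\le\frac{\sqrt I}{1-2\theta}\ \text{ for }y_0\le y\le\bar y,\qquad n\int_{y_0}^\infty\bar H^2e^{-y}dy\le\frac I{(1/2-\theta)^2}.$$
Next, for $y\ge y_0$,
$$V'(y)\frac{1-e^{-Kh(y)}}K\le V(y)-V(\psi(y))=\int_{y_0}^yV'(1-e^H)\le KV'(y)\bar H(y).$$
As $I$ is small, this implies $h\le2K\bar H$ on $[y_0,\bar y]$. We have $\log\psi'(y)=H(y)+\log V'(y)-\log V'(\psi(y))$. On the same range, therefore, $\log\psi'\le1$ and $|\log\psi'|\le|H|+2K^2\bar H$.

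The Kullback–Leibler divergence of the law of $\psi(E\wedge\bar y)$ from that of $E\wedge\psi(\bar y)$ is
$$-\mathbb E\,h(E\wedge\bar y)-\int_0^{\bar y}e^{-y}\log\psi'\,dy=\int_0^{\bar y}(\psi'-1-\log\psi')e^{-y}dy.$$
This is at most $CI/n$, since $e^x-1-x\le x^2$ for $x\le1$. By Pinsker's inequality, the truncated samples are within distance $C\sqrt I$. Removing the truncation costs at most $ne^{-\bar y}=\sqrt I$. ∎

**Lemma A.4.** There are $H_n\in\mathcal H$ with $H_n\ge0$ and $\|H_n\|\le C$ such that, for all large $n$ and small $\varepsilon>0$,
$$\mathrm{TV}_n(F,F_{-\varepsilon H_n})\le C\varepsilon,\qquad c_\alpha(F)-c_\alpha(F_{-\varepsilon H_n})\ge c\,\varepsilon\Delta_n^*(F).$$

*Proof.* Take $k=k^*$. By Lemma A.3, the first bound follows once $n\int H_n^2e^{-y}dy\le C$. For the second we use
$$c_\alpha(F_H)=V(y_0)+\int_{y_0}^\infty V'(y)e^{H(y)}\Big(1\wedge\frac{ne^{-y}}m\Big)dy, \tag{12}$$
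together with $1-e^{-x}\ge x/2$ on $[0,1]$.

*Case $m\le k$.* Let $p=1$ if $\rho<0$ and $p=\ell+1$ if $\rho=0$. Choose a continuous $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[1/4,p]$ and vanishes outside $(0,p+1)$. Let $\chi''=\varphi$ with $\chi=0$ on $(-\infty,0]$, and set $H_n(t+y)=\chi(y)/\sqrt k$.

On $[t,t+p+1]$ we have $B\asymp k^{-1/2}$, using condition (iii) if $\rho=0$. Hence $\|H_n\|\le C$. Since $\chi(y)\le C(1+y)^\nu$, the integral $n\int H_n^2e^{-y}dy$ is bounded, and $H_n\le1$ on $[t,t+\ell+1]$ for large $n$ by condition (ii).

On $[1/2,\ell+1]$ we have $\chi(y)\ge c(1+y)^\nu$, and the weight in (12) at $t+y$ is at least $e^{-1}$. The second bound now follows from (11).

*Case $m>k$.* For integers $0\le j\le\log(m/k)$, put
$$x_j=me^{-j},\qquad z_j=\log(n/x_j),\qquad h_j=\frac{V'(z_j)}{m\Delta_n^*}.$$
By (11), $\sum_jx_jh_j^2\asymp1$. Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$, and set $H_n(y)=\sum_jh_j\varphi(y-z_j)$. The summands have disjoint supports, so $n\int H_n^2e^{-y}dy\le C$.

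By (3), $B(z_j)\ge cB(t)\sqrt{k/x_j}\ge cx_j^{-1/2}\ge ch_j$, which gives $\|H_n\|\le C$. Finally $H_n\le Ck^{-1/2}$, so by (12) the CVaR decreases by at least
$$c\,\varepsilon\sum_jh_jV'(z_j)\frac{x_j}m=c\,\varepsilon\Delta_n^*\sum_jx_jh_j^2\ge c\,\varepsilon\Delta_n^*. \qquad\blacksquare$$

**Proof of Theorem 7.1.** (a) Choose $\varepsilon$ so small that $-\varepsilon H_n\in\mathcal N$ and the distance in Lemma A.4 is at most $1/3$. No estimate is strictly within half the gap of both CVaR values. The two error probabilities therefore sum to at least $2/3$.

(b) For fixed $n$, the map $H\mapsto c_\alpha(F_H)$ is continuous on $\mathcal O$, by (12) and dominated convergence. The map $H\mapsto F_H$ is continuous in $\mathrm{TV}_n$. To see this, use Lemma A.3 to compare each of $F_H$ and $F_{\tilde H}$ with $F_{H\wedge\tilde H}$, and note that $|H(y)-\tilde H(y)|\le C\|H-\tilde H\|y$.

As $C_n$ is closed, the reverse Fatou lemma now shows that $H\mapsto\mathbb P_H(c_\alpha(F_H)\in C_n)$ is upper semicontinuous. Hence the sets
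$$\mathcal E_N=\big\{H\in\mathcal N:\ \mathbb P_H(c_\alpha(F_H)\in C_n)\ge1-\delta-\eta/3\ \text{ for all }n\ge N\big\}$$
are closed in $\mathcal N$. They cover $\mathcal N$ by hypothesis. By Baire's theorem, the union of their interiors is open and dense in $\mathcal N$.

Let $H$ be interior to some $\mathcal E_N$, and apply Lemma A.4 with $F_H$ in place of $F$. For a small fixed $\varepsilon$ and all large $n$, the point $H-\varepsilon H_n$ lies in $\mathcal E_N$ and $\mathrm{TV}_n(F_H,F_{H-\varepsilon H_n})\le\eta/3$. With $\mathbb P_H$-probability at least $1-2\delta-\eta$, the interval $C_n$ then contains both CVaR values. These are at least $c\,\varepsilon\Delta_n^*(F_H)$ apart. ∎

### A.7 Proof of Theorem 7.2

For the first claim, let $k\to\infty$ so slowly that $k<m$ and condition (i) holds. Then $\ell=0$, so $(k,\alpha)$ is admissible. For $\theta\in(1/2,\xi)$ and $1\le x\le m$, we have $V'(\log(n/x))\le Cx^{-\theta}V'(\log n)$. Thus (1) gives $\Delta_n\le Ck^{1/2-\theta}V'(\log n)/m$.

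For the second claim, suppose that such intervals $C_n$ exist. Let $\varepsilon_i=2^{-i}/10$ and $s_0=0$. The numbers $s_1,s_2,\dots$ are chosen below. For $0\le j\le\infty$, define $F_j$ by $V_j(0)=0$, $V_j'(0)=1$ and the local shape
$$g_j(y)=\frac34+\sum_{i=0}^j\big(f_i(y)-\varepsilon_i\big),\qquad f_i(y)=\frac{\varepsilon_i}{1+\varepsilon_i(y-s_i)_+}.$$
The tail index $\xi_j$ of $F_j$ lies in $[0.55,0.75]$, and $g_j-\xi_j=\sum_{i\le j}f_i>0$.

For fixed $z\ge0$, the ratio $f_i(y+z)/f_i(y)$ lies in $[e^{-\varepsilon_iz},1]$ and tends to $1$ as $y\to\infty$. Since $\varepsilon_i\to0$, the corresponding ratio for the sum also tends to $1$. So $F_j\in\mathcal F_0$ for all $j\le\infty$, whatever the $s_i$ are.

Suppose that $F_{j-1}$ has been defined. If $m\ge1$ and $s_j=\log(jn)$, then (12) and the monotonicity of $V_{j-1}'$ give
$$c_\alpha(F_{j-1})-c_\alpha(F_j)\ge c_jV_{j-1}'(\log n)/m,$$
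with $c_j>0$ not depending on $n$. Choose $n=n_j\ge j$ so large that, under $F_{j-1}$ and with probability at least $1-\delta-1/j$, the interval $C_n$ covers $c_\alpha(F_{j-1})$ and is shorter than this gap. Set $s_j=\log(jn_j)$.

On that event $C_{n_j}$ misses $c_\alpha(F_\infty)$, because $c_\alpha(F_\infty)\le c_\alpha(F_j)$. Also $V_\infty=V_{j-1}$ on $[0,s_j]$, so $\mathrm{TV}_{n_j}(F_{j-1},F_\infty)\le n_je^{-s_j}=1/j$. The coverage under $F_\infty$ at sample size $n_j$ is therefore at most $\delta+2/j$. Since $\delta<1-\delta$, this is a contradiction. ∎

## B Examples of Distributions

**Burr, Fréchet and half-$t$.** The distributions simulated by Troop et al. (2021) have $\rho<0$ (see their Appendix C), so Theorem 6.2 applies to them. For the Fréchet law with parameter $3/2$, we have $\xi=2/3$, $\rho=-1$ and $k^*\asymp n^{2/3}$. The relative length of our interval has order $n^{-4/9}$ at a fixed level and $n^{-1/3}\log n$ at $\alpha=1-1/n$. Neither level is covered by their theorem. At $\alpha=1-n^{-1/2}$, which is covered, their order is $n^{-1/4}$ and ours is $n^{-1/3}\log n$.

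**Pareto tail with a logarithmic factor.** Let $V(y)=ye^{\xi y}$ with $0<\xi<1$. Then $g(y)=\xi+\xi/(1+\xi y)$, so $\rho=0$ and $A(e^y)\sim1/y$. The condition $\sqrt kA(n/k)=O(1)$ limits $k$ to order $(\log n)^2$, and hence the relative length to order $1/\log n$ at best.

Assumption 2.2 holds here with $B(y)=y^{-2}$ and $\kappa=-1$. The tail is therefore nondegenerate, with $k^*\asymp(\log n)^4$, and every level $\alpha\ge\alpha_0$ with $\ell=o(\log n/\log\log n)$ is admissible. For $1\le m=O((\log n)^2)$, our interval has relative length of order $(\log\log n/\log n)^2$.

**Weibull.** Let $V(y)=y^\theta$ with $\theta>0$ and $\theta\ne1$. This tail is light, with $g(y)=(\theta-1)/y$ and $\xi=\rho=0$. Assumption 2.2 holds with $B(y)=y^{-2}$ and $\kappa=1-\theta$, so Theorems 6.2 and 7.1 apply at the same levels as in the previous example.
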